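\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,sibling=theorem]{definition}

\newcommand{\GML}{\ensuremath{\mathcal{GML}}}
\newcommand{\EGML}{\ensuremath{\exists\mathcal{GML}}}
\newcommand{\EPGML}{\ensuremath{\exists^+\mathcal{GML}}}
\newcommand{\EPML}{\ensuremath{\exists^+\mathcal{ML}}}
\newcommand{\Lg}{\ensuremath{\mathcal{L}_{\preceq}}}
\newcommand{\C}{\ensuremath{\mathcal{C}}}
\newcommand{\unr}{\ensuremath{\mathsf{Unr}}}
\newcommand{\sunr}{\ensuremath{\overline{\mathsf{Unr}}{}}}

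\title{A Short Proof of the Preservation Theorems for\\ Graded Modal Logic and Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The logical expressiveness of graph neural networks (GNNs) can be studied through the graph transformations that preserve their predictions. Wałęga and Cuenca Grau characterised the classes that are invariant under bounded unravelling and preserved under embeddings, injective homomorphisms, or homomorphisms by three fragments of graded modal logic. Their argument well-quasi-orders trees using Higman's Lemma and then describes the minimal trees by formulae.

We give a shorter, self-contained proof, which treats the three relations together and keeps the same bound on modal depth. It uses no well-quasi-order theory and no minimal trees. It also repairs the characteristic formulae of the original argument.

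The main step is to show, using only the pigeonhole principle, that every disjunction of existential graded modal formulae of bounded depth is equivalent to a finite part of itself.
\end{abstract}

\section{Introduction}

A graph neural network (GNN) with $L$ layers classifies a node after $L$ rounds of message passing. All it can see is therefore the tree of walks of length at most $L$ from that node, known as the $L$-unravelling. Graded modal formulae of depth $L$ have the same limitation, which makes them a natural yardstick for GNNs \cite{barcelo}.

Locality alone does not make a classifier definable by a formula: having an even number of neighbours is local, but no graded modal formula expresses it. The main theorem of Wałęga and Cuenca Grau \cite[Theorem~7]{source} says that structural preservation closes this gap. For classes invariant under $L$-unravelling, and formulae of depth at most $L$:
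\begin{compactitem}
\item preservation under \textbf{embeddings} is definability in existential graded modal logic \EGML,
\item preservation under \textbf{injective homomorphisms} is definability in its negation-free part \EPGML,
\item preservation under \textbf{homomorphisms} is definability in \EPML, which also omits counting.
\end{compactitem}

In this paper, we give a direct proof of this result (Theorem~\ref{th:main}). As in \cite{source}, a class is written as a disjunction of characteristic formulae, and the difficulty is to make the disjunction finite. The original proof does this on the side of structures. It applies Higman's Lemma \cite{higman} at every height to well-quasi-order trees, and then selects the minimal ones. We argue on the side of formulae instead (Theorem~\ref{th:finite}):
\begin{compactitem}
\item Every disjunction of \EGML{} formulae of bounded depth is equivalent to a \textbf{finite subdisjunction}.
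\end{compactitem}

The gain is that a formula can be taken apart one modality at a time. Comparing two trees means comparing two lists of subtrees of unbounded length, which is what calls for Higman's Lemma. In contrast, if an existential formula holds in one graph and fails in another, then a single literal or a single subformula $\Diamond^{\ge k}\psi$ is responsible. Counting the witnesses of this subformula turns any counterexample into one of smaller depth.

In summary, our proof consists of this descent and one induction on characteristic formulae, both shared by all three relations. The induction uses Hall's marriage theorem to supply a matching step that is missing from \cite{source}; we include its short classical proof, so nothing is used as a black box. The well-quasi-order theorem of \cite{source} comes out as a corollary.

\section{Related Work}

Barceló et al.\ \cite{barcelo} connected GNN classifiers with graded modal logic. Preservation theorems for modal formulae over finite structures were obtained by Rosen \cite{rosen} and, for graded formulae and homomorphisms, by Abramsky and Reggio \cite{ar}. The theorem considered here does not assume that the class is defined by a formula to begin with. It is due to Wałęga and Cuenca Grau \cite{companion,source}, whose proof is the only earlier one we know.

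Characteristic formulae for graded modal logic are standard \cite{otto}, and the relevance of Hall's condition to this logic is also known. Gorín and Schröder \cite{gs} describe graded simulations by inequalities over subsets of successors. Enqvist and Venema \cite{ev} use Hall's theorem to obtain normal forms for positive graded formulae. Our Definition~\ref{def:char} applies this idea to the formulae of \cite{source}.

In topological language, Theorem~\ref{th:finite} says that existential formulae of bounded depth generate a Noetherian topology. Bad sequences of open sets, and their reduction to a subbase, are standard tools in that theory \cite[Section~9.7]{gl}, and our first step borrows them. The theory has its own results on multisets and trees \cite{gll,lopez}; see also Ding \cite{ding} for well-quasi-orders of graphs without long paths. Our thinning of sequences comes from the usual proofs of Ramsey's theorem and Dickson's lemma. Theorem~\ref{th:finite} could be deduced from \cite[Theorem~4]{source}; our contribution is its direct proof by descent on modal depth.

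\section{Background}

\paragraph{Graphs and Graph Relations}
Fix a finite dimension $d$. A \emph{graph} $G=(V,E,\lambda)$ has a finite set $V$ of nodes, edges $E\subseteq V\times V$, and labels $\lambda\colon V\to\{0,1\}^d$. Graphs are thus finite Kripke models, the setting in which the theorem is proved in \cite[Appendix~B]{source} and stated in \cite{companion}. Section~\ref{sec:undirected} treats the undirected graphs of the main text of \cite{source}. We write $x,y,u$ for \emph{pointed graphs} $(G,v)$, where $v\in V$. The set of \emph{successors} of $x=(G,v)$ is $S(x)=\{(G,w)\mid (v,w)\in E\}$.

A \emph{homomorphism} of pointed graphs is a map $f$ on nodes that sends point to point and edges to edges, with $\lambda(w)\le\lambda'(f(w))$ componentwise for every node $w$. An \emph{embedding} is an injective homomorphism that leaves labels unchanged and sends non-edges to non-edges. Throughout, $\preceq$ is one of three relations: $x\preceq y$ means that there is an embedding, an injective homomorphism, or a homomorphism from $x$ to $y$. A class $\C$ is \emph{preserved} under $\preceq$ if $x\in\C$ and $x\preceq y$ imply $y\in\C$.

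\paragraph{Unravelling}
The nodes of the tree $\unr^L(G,v)$ are the walks of length at most $L$ from $v$. Its point, or \emph{root}, is the walk of length $0$. Each walk carries the label of its last node and has an edge to each of its one-step extensions in the tree. A class $\C$ is \emph{invariant under $L$-unravelling} if, for all $x$, we have $x\in\C$ iff $\unr^L(x)\in\C$.

\paragraph{Modal Logic}
The proposition $p_i$ holds at $(G,v)$ if $\lambda(v)_i=1$. The $2d$ formulae $p_i$ and $\neg p_i$ are the \emph{literals}. Formulae of \EGML{} are built from literals by finite conjunctions, finite disjunctions, and operators $\Diamond^{\ge k}$ with $k\ge1$, where $x\models\Diamond^{\ge k}\psi$ if at least $k$ members of $S(x)$ satisfy $\psi$. We write $\Diamond$ for $\Diamond^{\ge1}$. The empty conjunction $\top$ and the empty disjunction $\bot$ are allowed, as they are implicitly in \cite{source}. The \emph{depth} of a formula is the nesting depth of its modal operators.

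The fragment \EPGML{} forbids the literals $\neg p_i$, and \EPML{} in addition requires $k=1$. We let $\Lg$ be \EGML{} for embeddings, \EPGML{} for injective homomorphisms, and \EPML{} for homomorphisms.

\section{A Logical Toolkit for Proving Preservation}

We present the two ingredients and then combine them. Full proofs are in the appendix.

\subsection{A Finiteness Result for Disjunctions}\label{sec:finite}

The first ingredient involves neither unravellings nor the relation $\preceq$. Since each $\Lg$ is contained in \EGML, it needs to be proved only once.

\begin{restatable}{theorem}{thfinite}\label{th:finite}
Every set $\Phi$ of \EGML{} formulae of depth at most $L$ has a finite subset $\Phi_0$ such that each pointed graph satisfying some formula in $\Phi$ satisfies some formula in $\Phi_0$.
\end{restatable}

Intuitively, a failure gives an infinite sequence of pointed graphs, each satisfying a new formula but none of the earlier ones. We may take these formulae to be of the form $\Diamond^{\ge k_n}\psi_n$. Along a subsequence, the $n$-th graph then has a successor that satisfies $\psi_n$ but no earlier $\psi_i$. This is the same situation at a smaller depth.

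\subsection{Characteristic Formulae}\label{sec:char}

The second ingredient is a formula saying that the unravelling of $x$ maps into the unravelling of the current point. For injective maps, this requires matching the successors of $x$ to distinct targets.

\begin{restatable}[Hall's theorem]{lemma}{lemhall}\label{lem:hall}
Let $S$ be a finite set and let $N(u)$ be a finite set for each $u\in S$. There is an injective map $g$ on $S$ with $g(u)\in N(u)$ for all $u$ if and only if $\bigl|\bigcup_{u\in A}N(u)\bigr|\ge|A|$ for all non-empty $A\subseteq S$.
\end{restatable}

This condition, due to Hall \cite{hall}, can be written directly with graded modalities.

\begin{definition}\label{def:char}
For a pointed graph $x$, let $\chi^0_x$ be the conjunction of the literals of $\Lg$ true at $x$, and let
\[
\chi_x^{\ell+1}\ :=\ \chi_x^0\ \wedge\ \bigwedge_{A}\ \Diamond^{\ge|A|}\bigvee_{u\in A}\chi_u^{\ell}.
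\]
Here $A$ ranges over the non-empty subsets of $S(x)$, or only over the singletons if $\preceq$ is homomorphism.
\end{definition}

By construction, $\chi_x^\ell$ is an $\Lg$ formula of depth at most $\ell$.

\begin{restatable}{lemma}{lemchar}\label{lem:char}
For all pointed graphs $x,y$ and all $\ell\in\mathbb N$, we have $y\models\chi_x^\ell$ iff $\unr^\ell(x)\preceq\unr^\ell(y)$.
\end{restatable}

The formulae in \cite[Appendices~B.1 and~B.2]{source} have only one modal conjunct for each class of equivalent successors. This is too weak, because different conjuncts may share a witness. For example, give all nodes the same label and let $x$ be a tree whose root has two children, one a leaf and the other with a single leaf child. Apart from literals, the depth-$2$ formula of \cite{source} for $x$ is $\Diamond\top\wedge\Diamond\Diamond\top$. It holds at the start of a directed path of length two, into which $x$ has no injective homomorphism. In Definition~\ref{def:char}, the conjunct for $A=S(x)$ excludes this path.

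\subsection{Preservation Theorems}\label{sec:preservation}

Applying Theorem~\ref{th:finite} to the characteristic formulae of \emph{all} members of a class gives the main theorem of \cite{source}.

\begin{restatable}{theorem}{thmain}\label{th:main}
Let $\preceq$ be embedding, injective homomorphism, or homomorphism. For every class $\C$ of pointed graphs and every $L\in\mathbb N$, the following are equivalent:
\begin{compactitem}
\item[(i)] $\C$ is preserved under $\preceq$ and invariant under $L$-unravelling;
\item[(ii)] some $\Lg$ formula of depth at most $L$ defines $\C$.
\end{compactitem}
\end{restatable}

Consider a GNN with $L$ layers, each computing the new vector of a node from its current vector and the multiset of vectors of its successors. By induction on $m\le L$, after $m$ layers a walk of length at most $L-m$ has the same vector in the unravelling as its last node has in the graph. The accepted class is thus invariant under $L$-unravelling, and we recover \cite[Corollary~8]{source} for Kripke models.

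\begin{corollary}\label{cor:gnn}
The class accepted by a GNN with $L$ layers is preserved under $\preceq$ if and only if it is defined by an $\Lg$ formula of depth at most $L$.
\end{corollary}

The starting point of the original proof, \cite[Theorem~4]{source}, also follows from our two ingredients.

\begin{restatable}{corollary}{corwqo}\label{cor:wqo}
In every infinite sequence $t_1,t_2,\dots$ of rooted trees of height at most $L$, some tree embeds into a later one.
\end{restatable}

\section{Preservation over Undirected Graphs}\label{sec:undirected}

The main text of \cite{source} uses \emph{undirected} graphs, where $E$ is symmetric and irreflexive, and it makes the edges of the unravelling symmetric as well. Write $\sunr^L(x)$ for this version. Our proof of definability applies to it unchanged. However, an inner node of $\sunr^L(x)$ has its parent as an extra neighbour, and graded formulae can detect this. The next result determines exactly how much of the theorem holds under this reading.

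\begin{restatable}{proposition}{propundirected}\label{prop:undirected}
Restrict Theorem~\ref{th:main} to undirected graphs and replace $\unr^L$ by $\sunr^L$. Then (i) implies (ii) for all three relations and all $L$. Conversely, (ii) always implies preservation under $\preceq$. It implies invariance if $\preceq$ is homomorphism or $L\le1$, and in no other case.
\end{restatable}

The full equivalence therefore requires the edges of the unravelling to point away from the root, as they do in \cite{companion} and in Theorem~\ref{th:main}.

\section{Conclusion}

We have derived the three preservation theorems of Wałęga and Cuenca Grau from one finiteness property of existential graded formulae and one family of characteristic formulae. Moving the finiteness argument from trees to formulae replaces Higman's Lemma and minimal trees by a count of witnesses.

\medskip
\noindent
\textbf{Limitations }
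Like the original proof, ours needs finitely many propositions, and it gives neither a bound on the size of the defining formula nor an algorithm for finding it. We have not revisited the architectural characterisations in \cite[Section~5]{source}.

\appendix

\section*{Technical Appendix}

\section{Proofs for Section~\ref{sec:finite}}

We use the pigeonhole principle in the following form, which we call \emph{thinning}. Suppose that each pair $i<j$ of positive integers has a colour, and that for each fixed $i$ only finitely many colours occur. Then, on some infinite set of indices, the colour of $i<j$ depends only on $i$. To see this, keep the first index and infinitely many later ones whose pairs with it have the same colour; then move to the next surviving index and repeat.

\thfinite*

\begin{proof}
Call an infinite sequence $(x_n,\varphi_n)_{n\ge1}$ of pointed graphs and \EGML{} formulae \emph{bad} if
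\[
x_n\models\varphi_n\ \text{ for all } n,
\qquad\text{and}\qquad
x_j\not\models\varphi_i\ \text{ for all } i<j.
\]
If no finite $\Phi_0$ works, we build a bad sequence with formulae from $\Phi$ by choosing $(x_n,\varphi_n)$ to witness that $\{\varphi_1,\dots,\varphi_{n-1}\}$ does not work. Let $\ell$ be least such that some bad sequence has all its formulae of depth at most $\ell$, and fix such a sequence. Its infinite subsequences are bad too; we renumber whenever we pass to one.

\smallskip\noindent
\emph{Isolating one modality.}
Each $\varphi_i$ is built by conjunctions and disjunctions from finitely many literals and formulae $\Diamond^{\ge k}\psi$. For $i<j$, it is true at $x_i$ and false at $x_j$, so one of these constituents is also true at $x_i$ and false at $x_j$. By thinning, we may assume that this constituent depends only on $i$. Replacing each $\varphi_i$ by it leaves the sequence bad.

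The formulae of a bad sequence are pairwise distinct, so at most $2d$ of them are literals. We discard those terms. Now $\varphi_n=\Diamond^{\ge k_n}\psi_n$ for all $n$, so $\ell\ge1$ and each $\psi_n$ has depth at most $\ell-1$. Fix a list $W_n$ of exactly $k_n$ distinct successors of $x_n$ that satisfy $\psi_n$. As the sequence is bad,
\begin{equation}\label{eq:few}
\text{for all $i<j$, fewer than $k_i$ members of $W_j$ satisfy $\psi_i$.}
\end{equation}

\smallskip\noindent
\emph{Removing the modality.}
We find, along a subsequence, members $u_j$ of $W_j$ that satisfy no $\psi_i$ with $i<j$.
\begin{itemize}
\item If the $k_n$ are unbounded, pass to a subsequence with $k_j>k_1+\dots+k_{j-1}$ for all $j$. By \eqref{eq:few}, some member $u_j$ of $W_j$ satisfies none of $\psi_1,\dots,\psi_{j-1}$.
\item If the $k_n$ are bounded, pass to a subsequence on which they have a single value $k$. By \eqref{eq:few}, for each pair $i<j$ there is a position $s\le k$ such that the $s$-th member of $W_j$ falsifies $\psi_i$. After thinning, $s$ depends only on $i$, and on a further subsequence it is constant. Let $u_j$ be the $s$-th member of $W_j$.
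\end{itemize}
In both cases $(u_n,\psi_n)_{n\ge1}$ is a bad sequence with formulae of depth at most $\ell-1$. This contradicts the choice of $\ell$.
\end{proof}

\section{Proofs for Section~\ref{sec:char}}

\lemhall*

\begin{proof}
We recall the argument of Halmos and Vaughan \cite{hv}. Write $N(A)=\bigcup_{u\in A}N(u)$. The condition is clearly necessary. For sufficiency, use induction on $|S|$, the case $|S|\le1$ being trivial. If $|N(A)|>|A|$ for all non-empty $A\subsetneq S$, match any $u$ to any member of $N(u)$ and delete both; the condition still holds. Otherwise, $|N(A)|=|A|$ for some non-empty $A\subsetneq S$. By induction we can match $A$ into $N(A)$. We can also match $S\setminus A$ outside $N(A)$, since $|N(B)\setminus N(A)|=|N(A\cup B)|-|A|\ge|B|$ for all $B\subseteq S\setminus A$.
\end{proof}

\lemchar*

\begin{proof}
An injective homomorphism $f$ between unravellings always sends non-edges to non-edges. Indeed, if $(f(a),f(b))$ is an edge, then $b$ is not the root, and its parent is mapped to $f(a)$ and so equals $a$. Embeddings between unravellings are therefore just the injective homomorphisms that leave labels unchanged. We now use induction on $\ell$.

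\smallskip\noindent
\emph{Base case.}
The formula $\chi^0_x$ holds at $y$ iff the label of $y$ equals that of $x$ (for embeddings) or is at least that of $x$ (for the other two relations). This is what $\unr^0(x)\preceq\unr^0(y)$ means.

\smallskip\noindent
\emph{Inductive step.}
The tree $\unr^{\ell+1}(x)$ consists of a root with edges to the roots of disjoint copies of $\unr^\ell(u)$, one for each $u\in S(x)$, and similarly for $y$. Let
\[
N(u)=\{u'\in S(y)\mid \unr^\ell(u)\preceq\unr^\ell(u')\}.
\]
Then $\unr^{\ell+1}(x)\preceq\unr^{\ell+1}(y)$ holds iff $y\models\chi_x^0$ and there is a map $g$ on $S(x)$ with $g(u)\in N(u)$ for all $u$, which must be injective unless $\preceq$ is homomorphism. For one direction, restrict a map of the whole tree to the copies; for the other, take the union of the maps on the copies and send root to root.

By the inductive hypothesis, $N(u)=\{u'\in S(y)\mid u'\models\chi_u^\ell\}$. Hence the conjunct of $\chi^{\ell+1}_x$ indexed by $A$ holds at $y$ iff $\bigl|\bigcup_{u\in A}N(u)\bigr|\ge|A|$. These inequalities hold for all singletons $A$ iff some $g$ exists. By Lemma~\ref{lem:hall}, they hold for all non-empty $A$ iff an injective $g$ exists.
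\end{proof}

\section{Proofs for Section~\ref{sec:preservation}}

\thmain*

\begin{proof}
\emph{($\Rightarrow$)}
Using invariance, then preservation, then invariance again, we get
\begin{equation}\label{eq:up}
x\in\C\ \text{ and }\ \unr^L(x)\preceq\unr^L(y)\quad\text{imply}\quad y\in\C.
\end{equation}
Let $\Phi=\{\chi_x^L\mid x\in\C\}$. By Lemma~\ref{lem:char}, each $x\in\C$ satisfies its own formula $\chi^L_x$. By the same lemma and \eqref{eq:up}, each $y$ that satisfies a formula in $\Phi$ belongs to $\C$. Thus $\bigvee\Phi_0$ defines $\C$, where $\Phi_0\subseteq\Phi$ is the finite set given by Theorem~\ref{th:finite}. This is an $\Lg$ formula of depth at most $L$.

\smallskip\noindent
\emph{($\Leftarrow$)}
Both properties follow by the usual inductions on formulae, in which conjunction and disjunction are immediate.

For preservation, let $f$ witness $x\preceq y$. Every $\Lg$ formula true at a node $w$ is true at $f(w)$. For literals, this is the condition on labels. For $\Diamond^{\ge k}\psi$, the map $f$ sends $k$ successors of $w$ satisfying $\psi$ to $k$ such successors of $f(w)$, because $f$ is injective or $k=1$.

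For invariance, let $m\le L$. A formula of depth at most $m$ holds at a walk of length at most $L-m$ in $\unr^L(x)$ iff it holds at the last node of that walk. Indeed, the two have the same label, and for $m\ge1$ the one-step extensions of the walk correspond bijectively to the successors of the node. Now take $m=L$.
\end{proof}

\corwqo*

\begin{proof}
Let $\preceq$ be embedding and direct all edges away from the roots, so that $t_n$ is isomorphic to $\unr^L(t_n)$. Apply Theorem~\ref{th:finite} to $\{\chi^L_{t_n}\mid n\ge1\}$, and choose $m$ with $\Phi_0\subseteq\{\chi^L_{t_i}\mid i\le m\}$. Since $t_{m+1}$ satisfies its own formula, it satisfies $\chi^L_{t_i}$ for some $i\le m$. Lemma~\ref{lem:char} gives an embedding of $t_i$ into $t_{m+1}$, which remains an embedding if directions are forgotten.
\end{proof}

\section{Proofs for Section~\ref{sec:undirected}}

\propundirected*

\begin{proof}
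A map of any of the three kinds remains of that kind when the edges of both graphs are made symmetric. So $\unr^L(x)\preceq\unr^L(y)$ implies $\sunr^L(x)\preceq\sunr^L(y)$, and (i) yields \eqref{eq:up} for all undirected $x$ and $y$. The proof of Theorem~\ref{th:main} uses nothing else about $\C$, so $\bigvee\Phi_0$ defines $\C$ among undirected graphs.

Conversely, let $\varphi\in\Lg$ have depth at most $L$. By Theorem~\ref{th:main}, it is preserved under $\preceq$ and has the same truth value at $x$ and at $\unr^L(x)$. If $L\le1$, it also has this value at $\sunr^L(x)$, since making edges symmetric changes neither the labels nor the successors of the root. If $\preceq$ is homomorphism and $x$ is undirected, then the identity and the map sending each walk to its last node witness
\[
\unr^L(x)\ \preceq\ \sunr^L(x)\ \preceq\ x,
\]
so $\varphi$ has the same truth value at all three.

In the remaining cases, $L\ge2$ and $\Diamond\Diamond^{\ge2}\top$ belongs to $\Lg$. This formula is false at an endpoint $x$ of a single undirected edge. It is true at $\sunr^L(x)$, which is an undirected path of length $L$ rooted at one end. The class it defines is therefore not invariant.
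\end{proof}

\end{document}
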